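\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\SAT}{\textsc{Satisfaction}\xspace}
\newcommand{\Sat}{\textnormal{\textsc{Sat}}}
\newcommand{\Bz}{\textnormal{\textsc{Bz}}}
\newcommand{\tL}{\mathtt{L}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mat}[4]{\begin{psmallmatrix}#1&#2\\#3&#4\end{psmallmatrix}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The complexity of satisfaction in societies with opinion leaders:\\ simple majority, bounded degree and treewidth}
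\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an opinion leader-follower model (OLF), leaders may change the choices of their followers, and the society then decides by simple majority. The satisfaction of an actor counts the vectors of initial choices for which the outcome agrees with that actor's initial choice. Molinero, Riquelme and Serna proved that satisfaction is \#P-hard to compute when an arbitrary quota is allowed. They asked about simple majority and about sub-exponential algorithms.

We classify the problem under simple majority, for every influence threshold and all bounds $d$ on the in-degree and $\Delta$ on the out-degree. It is polynomial time solvable if $\min\{d,\Delta\}=1$ or $d=\Delta=2$. In all other cases it is \#P-hard, even on planar graphs. In those cases the optimal running time for $n$ actors is $2^{\Theta(n)}$ under the counting exponential time hypothesis, and $2^{\Theta(\sqrt n)}$ on planar graphs under the randomized exponential time hypothesis.

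We then find hard instances among the subgraphs of any leader-follower graph whose treewidth is large compared with the logarithm of its size. It follows that the problem is \#P-hard, under randomized reductions, on every subgraph-closed family whose members of large treewidth can be constructed in polynomial time. Under a circuit lower bound hypothesis for \#3-SAT, a subgraph-closed family admits a quasi-polynomial time algorithm if and only if its treewidth is polylogarithmic. The same results hold for the Rae index and the Banzhaf value of the associated simple games.

\smallskip
\noindent
\textbf{Keywords}
Opinion leader-follower model. Satisfaction measure. Banzhaf value. Counting complexity. Exponential time hypothesis. Treewidth.
\end{abstract}

\section{Introduction}

According to the two-step flow theory of communication, many people form their views through a smaller group of \emph{opinion leaders}~\cite{KL55}. Van den Brink, Rusinowska and Steffen~\cite{BRS11} turned this idea into a voting model, the \emph{opinion leader-follower model} (OLF). Each actor starts with a yes or no choice. A follower adopts the choice of its leaders when a large enough fraction $r$ of them agree, and a simple majority vote is then held. The \emph{satisfaction} of an actor counts the vectors of initial choices for which the vote ends as that actor initially wished.

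Molinero, Riquelme and Serna~\cite{MRS16} studied the cost of computing this measure. They allowed an arbitrary quota in the final vote and proved \#P-hardness for \emph{odd-OLF} models, in which $r=1/2$ and each follower has an odd number of leaders. Their instances have unbounded out-degree and superlinear size, and do not use the majority quota. They left two questions about this theorem: whether hardness persists under simple majority, as they conjectured, and whether sub-exponential algorithms can be excluded. Later they extended their results to the power measure~\cite{MRS19}, and proved \#P-hardness for influence models that combine unanimous influence with simple majority~\cite{MRS18}. We are not aware of earlier hardness results for this problem on bounded degree or planar graphs, or of tight bounds on its running time.

In this paper we answer both questions, the second one under the counting exponential time hypothesis (\#ETH). We show that satisfaction is \#P-hard for planar odd-OLF models under simple majority in which every follower has three leaders and every leader has at most two followers. If planarity is dropped, \#ETH excludes time $2^{o(n)}$ on those models (Theorem~\ref{thm:odd}). For every $r$, we also determine which bounds on the in-degree and the out-degree make the problem hard (Theorem~\ref{thm:degree}). For each hard pair of bounds, planar instances can be solved in time $2^{O(\sqrt n)}$, and this is optimal under the randomized exponential time hypothesis (Theorem~\ref{thm:planar}).

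Our second aim is to understand which other restrictions on the society can help. We prove that the satisfying assignments of a 3-CNF formula with $m$ clauses can be counted by evaluating satisfaction on subgraphs of \emph{any} given leader-follower graph with $N$ vertices and treewidth at least $(m\log N)^{\theta}$, where $\theta$ is a constant (Theorem~\ref{thm:host}). The reduction is randomized and runs in polynomial time. Under a circuit lower bound hypothesis, this characterizes the subgraph-closed families that admit quasi-polynomial time algorithms: they are the families of polylogarithmic treewidth (Theorem~\ref{thm:quasi}).

Lower bounds for arbitrary families of large treewidth were obtained by Kreutzer and Tazari~\cite{KT10} for monadic second-order logic, and by Amarilli, Bourhis and Senellart~\cite{ABS16} for query evaluation. The closest result of this kind is due to Amarilli and Monet~\cite{AM22}, who treat weighted counting of matchings. Like the last two works, we start from the polynomial grid minor theorem of Chekuri and Chuzhoy~\cite{CC16}. It provides a subdivision of a hard instance, with no control over the lengths of the paths. Amarilli and Monet compensate for those lengths by choosing the edge weights. An OLF has no weights, and we cannot even choose which branch vertices are leaders. We therefore give a reduction that works for every assignment of roles, and we show that it suffices to control the lengths modulo one suitable prime.

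Several other tools are borrowed. Interpolation with gadgets of growing size goes back to Valiant~\cite{Val79} and Vadhan~\cite{Vad01}, and we use the block version of Curticapean~\cite{Cur18}. Our changes of basis are holographic transformations in the sense of Valiant~\cite{Val08}. Adjusting a path length modulo an integer by choosing among alternative routes is familiar from work on divisible subdivisions~\cite{Tho88,AK21}.

Section~\ref{sec:prelim} recalls the models and the known results that we use. Section~\ref{sec:poly} introduces a polynomial associated with a society and proves its basic properties. Section~\ref{sec:hard} contains the results on bounded degree, and Section~\ref{sec:families} those on subgraph-closed families. We close with some open problems.

\section{Preliminary concepts}
\label{sec:prelim}

A \emph{two layered graph} is a digraph without multiple arcs in which no vertex has both an incoming and an outgoing arc. Its vertices are called \emph{actors}. Those with outgoing arcs are \emph{leaders}, those with incoming arcs are \emph{followers}, and the isolated ones are \emph{independent}. Degrees, paths, planarity and the treewidth $\tw(G)$ refer to the underlying undirected graph, which is bipartite. Subgraphs need not be induced. Logarithms are binary. Rows and columns of $2\times2$ matrices are indexed by $\{0,1\}$.

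\subsection{Opinion leader-follower models and satisfaction}

We follow the definitions of~\cite{MRS16}. Throughout the paper, the \emph{fraction value} $r$ is an arbitrary fixed rational number in $[1/2,1]$.

\begin{definition}\label{def:olf}
A \emph{generalized OLF} is a triple $(G,r,q)$, where $G$ is a two layered graph with $n$ actors and $1\le q\le n$ is an integer. An initial decision vector $x\in\{0,1\}^n$ determines a final decision vector $c(x)$ as follows. If $i$ is not a follower, then $c_i(x)=x_i$. If $i$ is a follower with $d$ predecessors, $k$ of which have initial decision $1$, then
\[
c_i(x)=\begin{cases}
1&\text{if } k\ge\lceil rd\rceil>d-k,\\
0&\text{if } d-k\ge\lceil rd\rceil>k,\\
x_i&\text{otherwise.}
\end{cases}
\]
Let $|c(x)|$ be the number of ones in $c(x)$. The collective decision $C(x)$ is $1$ if $|c(x)|\ge q$, and $0$ otherwise.

The model is an \emph{OLF} if it uses simple majority, that is, $n$ is odd and $q=(n+1)/2$. It is an \emph{odd-OLF} if $r=1/2$ and all followers have odd in-degree.
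\end{definition}

The \emph{satisfaction} of actor $i$ is $\Sat(i)=|\{x\in\{0,1\}^n\mid C(x)=x_i\}|$. We study the following problem.
\begin{quote}
\SAT\\
Instance: A model $(G,r,q)$ and an actor $i$.\\
Output: $\Sat(i)$.
\end{quote}

The function $C$ is monotone, so it defines a simple game, whose Rae index is $\Sat$~\cite{MRS16}. The Banzhaf value $\Bz(i)$ counts the choices of the other actors for which $C$ depends on $x_i$. For such a choice both values of $x_i$ satisfy $i$, and for any other choice exactly one does. This gives the identity of Dubey and Shapley~\cite{DS79},
\begin{equation}\label{eq:bz}
\Sat(i)=2^{n-1}+\Bz(i).
\end{equation}
All our results on \SAT therefore apply to both indices.

\subsection{Counting complexity and treewidth}

A \emph{formula} $\varphi$ is a conjunction of $m\ge2$ clauses, each with one to three literals on distinct variables. We may assume that every variable occurs. Computing the number $\#\varphi$ of satisfying assignments is \#P-hard~\cite{Val79}. Hardness refers to deterministic polynomial time Turing reductions unless we say otherwise. A \emph{zero-error} algorithm is a randomized algorithm that either answers correctly or reports failure, the latter with probability at most $1/2$.

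The hypothesis \#ETH states that, for some $\varepsilon>0$, no deterministic algorithm computes $\#\varphi$ in time $O(2^{\varepsilon v})$, where $v$ is the number of variables. The \emph{randomized ETH} is the same statement for bounded-error randomized algorithms that decide satisfiability. We use the following published results.

\begin{enumerate}
\item[(F1)] For each $\varepsilon>0$, a 3-CNF formula on $v$ variables can be transformed in time $2^{\varepsilon v}v^{O(1)}$ into at most $2^{\varepsilon v}$ 3-CNF formulas with $O_\varepsilon(v)$ clauses each, whose sets of solutions partition its own. Consequently, \#ETH is equivalent to the same statement with $m$ in place of $v$~\cite{DHMTW14}.
\item[(F2)] If satisfiability of 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\varepsilon v})$ for every $\varepsilon>0$, then the randomized ETH fails~\cite{CIKP08}.
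\item[(F3)] A tree decomposition of width at most $5\tw(G)+4$ can be found in time $2^{O(\tw(G))}n^{O(1)}$~\cite{BDD16}. Planar graphs have treewidth $O(\sqrt n)$~\cite[Chapter~7]{CFK15}.
\item[(F4)] There are a constant $\theta_0$ and a zero-error polynomial time algorithm that, given a planar graph $Q$ of maximum degree $3$ and a graph $H$ with $\tw(H)\ge|V(Q)|^{\theta_0}$, finds a subdivision of $Q$ as a subgraph of $H$. This is a consequence of~\cite{CC16}, stated in this form in~\cite[Theorem~2.1]{AM22}.
\end{enumerate}

\section{The decision polynomial}
\label{sec:poly}

Our reductions work with the distribution of the number of positive final decisions.

\begin{definition}
The \emph{decision polynomial} of a two layered graph $G$ with $n$ actors is
\[
Z_G(z)=\sum_{x\in\{0,1\}^n}z^{|c(x)|}.
\]
\end{definition}

We first show that the simple majority rule already gives access to the whole polynomial.

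\begin{lemma}\label{lem:pad}
The polynomial $Z_G$ can be computed in polynomial time with $\lfloor n/2\rfloor+1$ queries to \SAT. Each query is an OLF whose graph is obtained from $G$ by adding at most $n+1$ independent actors.
\end{lemma}

\begin{proof}
Write $Z_G=\sum_k a_kz^k$. Complementing $x$ complements $c(x)$, so $a_k=a_{n-k}$. For $0\le j\le n$ with $j\equiv n\pmod 2$, add $j+1$ independent actors to $G$ and let $i$ be one of them. The number of actors is odd. Under simple majority, $i$ is decisive exactly when $(n+j)/2$ of the other actors have final decision $1$. By~\eqref{eq:bz},
\[
\Sat(i)-2^{n+j}=\sum_{k=(n-j)/2}^{(n+j)/2}\binom{j}{(n+j)/2-k}a_k .
\]
For $j=0$ the sum is $a_{n/2}$. For $j>0$ its two extreme terms add up to $2a_{(n-j)/2}$, and the other terms involve only coefficients with $|k-n/2|<j/2$. Taking $j$ in increasing order determines all the coefficients.
\end{proof}

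Next we write $Z_G$ in terms of local factors. Give each arc a value in $\{0,1\}$. For a non-isolated actor $v$, define a symmetric function $g_v$ of the values on its arcs. If $v$ is a leader, $g_v$ is $1$ when all values are $0$, is $z$ when all are $1$, and is $0$ otherwise. If $v$ is a follower with $k$ arcs of value $1$, then $g_v$ is $2z$, $2$ or $1+z$ in the three cases of Definition~\ref{def:olf}, respectively.

\begin{lemma}\label{lem:local}
If $G$ has no independent actors, then $Z_G(z)=\sum_{y\in\{0,1\}^{E(G)}}\prod_{v\in V(G)}g_v(y)$.
\end{lemma}

\begin{proof}
The nonzero terms correspond to the initial decisions of the leaders, each copied onto the outgoing arcs. Once those are fixed, $c_v(x)$ depends only on $x_v$ for every follower $v$. Summing $z^{c_v(x)}$ over $x_v$ gives $g_v(y)$.
\end{proof}

We need these functions explicitly up to degree three. Put
\[
\one=\binom11,\quad \ba=\binom1z,\quad
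D=\begin{pmatrix}1&0\\0&z\end{pmatrix},\quad
M=\begin{pmatrix}2&1+z\\1+z&2z\end{pmatrix},\quad T=MD.
\]
Let $[f_0,f_1,f_2,f_3]$ denote the ternary function with value $f_k$ on inputs with $k$ ones. Definition~\ref{def:olf} gives the following table.
\[
\begin{array}{l|ccc}
&\text{degree }1&\text{degree }2&\text{degree }3\\\hline
\text{leader}&\ba&D&[1,0,0,z]\\
\text{follower, } r\le2/3&2\ba&M&[2,2,2z,2z]\\
\text{follower, } r>2/3&2\ba&M&[2,1+z,1+z,2z]
\end{array}
\]
Summing over the arcs of a path amounts to multiplying these matrices.

\begin{example}
For two leaders with one common follower, $Z_G=\ba^\top M\ba=2+2z+2z^2+2z^3$.
\end{example}

\begin{definition}
A \emph{$p$-stretching} of $G$ is a two layered graph obtained by subdividing each arc of $G$ with a number of new vertices that is a nonnegative multiple of $2p$. The multiple may depend on the arc. The old actors keep their roles, and leaders and followers alternate along each new path.
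\end{definition}

The next lemma allows us to undo a stretching. It will be used in Section~\ref{sec:families}.

\begin{lemma}\label{lem:stretch}
Let $G$ have $n$ actors, none of them independent, and let $G^+$ be a $p$-stretching of $G$ with $p>n$. Given $p$, $n$ and $Z_{G^+}$, we can compute $Z_G$ in time polynomial in $p$ and $|V(G^+)|$.
\end{lemma}

\begin{proof}
The matrix $T$ has trace $\tau=2(1+z^2)$ and determinant $\sigma=-z(1-z)^2$. Define polynomials by $U_0=0$, $U_1=1$ and $U_{j+1}=\tau U_j-\sigma U_{j-1}$. Since $\deg\tau=2$ and $\deg\sigma=3$, induction gives $\deg U_j=2(j-1)$ for $j\ge1$. From $T^2=\tau T-\sigma I$ we get $T^j=U_jT-\sigma U_{j-1}I$, and therefore
\begin{equation}\label{eq:scalar}
T^p\equiv U_{p+1}I\pmod{U_p}.
\end{equation}

The polynomials $U_p$ and $U_{p+1}$ are coprime. Indeed, suppose that $\zeta$ is a common complex root. If $\sigma(\zeta)\ne0$, running the recurrence backwards gives $U_1(\zeta)=0$, which is false. If $\sigma(\zeta)=0$, then $\zeta\in\{0,1\}$ and $U_p(\zeta)=\tau(\zeta)^{p-1}\neq0$.

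In the sum of Lemma~\ref{lem:local}, subdividing an arc with $2j$ vertices inserts the matrix $(MD)^j=T^j$ between its leader and its follower. Let $s=(|V(G^+)|-n)/(2p)$, which is known because $|V(G^+)|=\deg Z_{G^+}$. By~\eqref{eq:scalar},
\[
Z_{G^+}\equiv U_{p+1}^{\,s}Z_G\pmod{U_p}.
\]
We invert $U_{p+1}$ in $\mathbb Q[z]/(U_p)$ and obtain the remainder of $Z_G$ modulo $U_p$. This remainder is $Z_G$ itself, since $\deg Z_G=n<2(p-1)$. All the polynomials involved have polynomial degree and bit size.
\end{proof}

Our upper bounds come from a standard dynamic program.

\begin{lemma}\label{lem:dp}
For generalized OLF models of treewidth $k$ and in-degree at most $d$, the \SAT problem can be solved in time $(d+2)^{O(k)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Use (F3) to obtain a nice tree decomposition of width $O(k)$, with empty root bag, in which every arc is introduced exactly once~\cite[Chapter~7]{CFK15}. A state at a node consists of an initial decision for each actor in the bag and a counter in $\{0,\dots,d\}$ for each follower in the bag. The counter records how many arcs introduced in the subtree of the node reach that follower from a leader with decision $1$. For each state we store a polynomial. Its coefficient of $z^j$ counts the initial decisions of the forgotten actors that agree with the counters and give final decision $1$ to exactly $j$ forgotten actors.

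A newly introduced follower has counter $0$, and introducing an arc updates at most one counter. When an actor is forgotten, all its arcs have been introduced. The state then determines its final decision, and we multiply by $z$ if that decision is $1$. At a join node we combine pairs of states with equal decisions, adding their counters and multiplying their polynomials. Each node has $(2d+2)^{O(k)}$ states.

Run the computation once with $x_i=0$ and once with $x_i=1$. Then $\Sat(i)$ is the sum of the coefficients of degree less than $q$ in the first result and of degree at least $q$ in the second.
\end{proof}

\section{The hardness of computing satisfaction in bounded degree}
\label{sec:hard}

We first encode a formula in an auxiliary weighted graph, and then simulate that graph by leaders and followers.

\begin{definition}
A \emph{spin network} is a simple undirected graph $R$ without isolated vertices in which each edge $uv$, with a chosen order of its ends, carries an invertible $2\times2$ matrix $Y_{uv}$. Its value is
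\[
\val(R)=\sum_{s\in\{0,1\}^{V(R)}}\ \prod_{uv\in E(R)}Y_{uv}(s_u,s_v).
\]
\end{definition}

\begin{lemma}\label{lem:spin}
There is a finite set $\cY\subseteq \mathrm{GL}_2(\mathbb Z[1/2])$ with the following property. From a formula $\varphi$ with $m$ clauses we can construct in polynomial time two spin networks with value $\#\varphi$, degree at most $3$ and matrices in $\cY$. The first has $O(m)$ vertices. The second is planar and has $O(m^2)$ vertices.
\end{lemma}

\begin{proof}
Take a vertex for each variable and for each clause. Join a clause to each of its variables, with matrix $\mat1110$ for a positive literal and $\mat1101$ for a negative one, the rows being indexed by the spin of the clause. On one edge of each clause, change the sign of row $1$. Summing over the spin of a clause gives $1-1=0$ if all its literals are false, and $1$ otherwise. So the value is $\#\varphi$.

For the planar network we use the crossover made of three parity gates~\cite{McC81}. Draw the graph with $O(m^2)$ crossings, each involving two edges. Around a crossing, place new vertices $a,b,a',b'$ in this cyclic order, with $a,a'$ on one edge and $b,b'$ on the other, and erase the pieces $aa'$ and $bb'$. Put a vertex $o$ in the center. Add three more vertices, adjacent respectively to $\{a,b,o\}$, $\{b,a',o\}$ and $\{b',a,o\}$; this creates no crossing. Each of them has matrix $\mat111{-1}$ on two of its edges and half of that matrix on the third. Summing over its spin gives $1$ if the spins of its neighbors have even sum, and $0$ otherwise. The gadget thus determines $s_o$ and forces $s_{a'}=s_a$ and $s_{b'}=s_b$, with weight $1$. One remaining piece of each original edge keeps the matrix of that edge, and the other pieces carry the identity. The value is unchanged.

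Finally, in both networks, replace each vertex of degree $k>3$ by a path of $k$ vertices with identity matrices. Give one of the old edges to each vertex of the path, following the cyclic order in the planar case.
\end{proof}

The following fact will make the reduction independent of the roles of the vertices.

\begin{lemma}\label{lem:factor}
Let $B_1,\dots,B_4\in \mathrm{GL}_2(\overline{\mathbb Q})$ have no zero entries. Every $Y\in \mathrm{GL}_2(\overline{\mathbb Q})$ can be written as
\[
Y=\Lambda_0B_1\Lambda_1B_2\Lambda_2B_3\Lambda_3B_4\Lambda_4
\]
with diagonal matrices $\Lambda_0,\dots,\Lambda_4\in \mathrm{GL}_2(\overline{\mathbb Q})$.
\end{lemma}

\begin{proof}
For a matrix $A$ without zero entries, let $\rho(A)=A_{01}A_{10}/(A_{00}A_{11})$. Scaling rows and columns transforms $A$ into $\mat111{1/\rho(A)}$. Hence two such matrices with the same value of $\rho$ differ by diagonal factors on both sides.

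The entries of $P(\lambda)=B_1\diag(1,\lambda)B_2$ are polynomials in $\lambda$ with nonzero constant terms, and
\[
1-\rho(P(\lambda))=\frac{\lambda\det B_1\det B_2}{P_{00}(\lambda)P_{11}(\lambda)}.
\]
This rational function vanishes at $0$ but not identically, so it is not constant. It therefore takes all but finitely many values in $\overline{\mathbb Q}$, even after we exclude $\lambda=0$ and the roots of the entries of $P$. Consequently, the products $\Lambda B_1\Lambda'B_2\Lambda''$ with invertible diagonal factors include a nonempty Zariski open subset $\Omega$ of $\mathrm{GL}_2(\overline{\mathbb Q})$. Let $\Omega'$ be the corresponding set for $B_3,B_4$. The conditions $A\in\Omega$ and $A^{-1}Y\in\Omega'$ each define a nonempty open set. As $\mathrm{GL}_2$ is irreducible, some $A$ satisfies both, and $Y=A(A^{-1}Y)$ has the required form.
\end{proof}

Let $R$ be a spin network of degree at most $3$. Its \emph{skeleton} $S$ is obtained by subdividing each edge of $R$ with five vertices, and then attaching new leaves to each vertex of the subdivided graph until that vertex has degree $3$. The vertices of degree $3$ are the \emph{branch vertices}. The edges at the leaves are the \emph{tails}, numbered $1,\dots,h$, and the other edges are \emph{inner} edges. If $R$ is planar, so is $S$.

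A \emph{typing} is any map $\kappa:V(S)\to\{\tL,\tF\}$. For an edge $uv$ of $S$, let $\ell_0(uv)$ be $1$ if $\kappa(u)\ne\kappa(v)$, and $2$ otherwise. Given nonnegative integers $\mathbf j=(j_1,\dots,j_h)$, replace each inner edge by a path of length $\ell_0$, and tail $i$ by a path of length $\ell_0+2j_i$. Let the types alternate along every path and direct all edges from $\tL$ to $\tF$. We denote the resulting two layered graph by $G(S,\kappa,\mathbf j)$.

\begin{lemma}\label{lem:reduction}
Let $R$ be a spin network with $\nu$ vertices, degree at most $3$ and matrices in $\cY$. Let $\kappa$ be any typing of its skeleton $S$, and let $b\ge1$ be an integer. Then $\val(R)$ can be computed in time $(b+1)^{O(1+\nu/b)}\nu^{O(1)}$ with an oracle for $Z_G(2)$. All queries have the form $G=G(S,\kappa,\mathbf j)$ with $\mathbf j\in\{0,\dots,b\}^h$, and so have $O(b\nu)$ vertices.
\end{lemma}

\begin{proof}
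We set $z=2$, so that $M=\mat2334$ and $T=\mat2638$.

\smallskip\noindent
\textbf{Step 1:} Branch vertices act as spins.

For $\alpha\in\{\tL,\tF\}$, let $g_\alpha$ be the function of a degree $3$ actor of type $\alpha$. We find an invertible matrix $W_\alpha$ such that
\begin{equation}\label{eq:rank}
g_\alpha(y_1,y_2,y_3)=\sum_{s\in\{0,1\}}W_\alpha(y_1,s)W_\alpha(y_2,s)W_\alpha(y_3,s).
\end{equation}
For leaders take $W_\tL=\diag(1,2^{1/3})$. If $r\le2/3$, then $g_\tF=[2,2,4,4]$ satisfies the recurrence $f_{k+2}=2f_k$. If $r>2/3$, then $g_\tF=[2,3,3,4]$ satisfies $3f_{k+2}=f_{k+1}+3f_k$. Let $\xi_0,\xi_1$ be the roots of $\xi^2-2$ or of $3\xi^2-\xi-3$, respectively. They are real and distinct, with product $-2$ or $-1$. We have $f_k=\mu_0\xi_0^k+\mu_1\xi_1^k$, where $\mu_0\mu_1\neq0$ because $f_0f_2\ne f_1^2$. So we can take $W_\tF=\mat11{\xi_0}{\xi_1}\diag(\mu_0^{1/3},\mu_1^{1/3})$.

The path that replaces an inner edge with end types $\alpha,\beta$ contributes a matrix $J_{\alpha\beta}$, where $J_{\tL\tL}=M$, $J_{\tF\tF}=D$ and $J_{\tL\tF}=J_{\tF\tL}=I$. The matrices $B_{\alpha\beta}=W_\alpha^\top J_{\alpha\beta}W_\beta$ are invertible and have no zero entries. This is clear if one of the types is $\tL$. The entries of $B_{\tF\tF}$ are nonzero multiples of $1+2\xi_s\xi_{s'}$, which is positive for $s=s'$ and equals $-3$ or $-1$ otherwise.

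In the sum of Lemma~\ref{lem:local}, replace the whole path of tail $i$ by an arbitrary vector $\bw_i$, indexed by the value of the arc at its branch vertex $v_i$. Call the result $\Phi(\bw_1,\dots,\bw_h)$. It is multilinear, and by~\eqref{eq:rank},
\begin{equation}\label{eq:phi}
\Phi(\bw_1,\dots,\bw_h)=\sum_{s}\ \prod_{uv\text{ inner}}B_{\kappa(u)\kappa(v)}(s_u,s_v)\prod_{i=1}^h\bigl(W_{\kappa(v_i)}^\top\bw_i\bigr)(s_{v_i}),
\end{equation}
where $s$ assigns $0$ or $1$ to each branch vertex.

\smallskip\noindent
\textbf{Step 2:} Suitable vectors $\bw_i^*$ give $\val(R)$.

An edge of $R$ with matrix $Y$ corresponds to six inner edges, with matrices $B_0,\dots,B_5$ in~\eqref{eq:phi}. Lemma~\ref{lem:factor}, applied to $B_0^{-1}YB_5^{-1}$, gives $Y=B_0\Lambda_0B_1\Lambda_1\cdots B_4\Lambda_4B_5$. For the tails at the five subdividing vertices, choose $\bw_i^*$ so that $W_{\kappa(v_i)}^\top\bw_i^*$ is the diagonal of the corresponding $\Lambda$. For the tails at vertices of $R$, choose it so that $W_{\kappa(v_i)}^\top\bw_i^*=\one$. Summing over the spins of the subdividing vertices in~\eqref{eq:phi} gives $\Phi(\bw_1^*,\dots,\bw_h^*)=\val(R)$.

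The factorization depends only on $Y\in\cY$ and on seven types. Hence the vectors $\bw_i^*$ can be read from a fixed finite table of algebraic vectors.

\smallskip\noindent
\textbf{Step 3:} Block interpolation.

Let $\bw_i(j)$ be the vector of tail $i$ when its path has length $\ell_0+2j$. According to the types of its branch vertex and of its leaf, it is
\[
(\tL,\tL):\ T^{j+1}\one,\qquad (\tL,\tF):\ 2T^j\ba,\qquad (\tF,\tL):\ DT^j\one,\qquad (\tF,\tF):\ 2DT^j\ba .
\]
The eigenvalues of $T$ are $5\pm\sqrt{27}$. Also $T\one=(8,11)^\top$ and $T\ba=(14,19)^\top$, while $\ba=(1,2)^\top$. From now on we use only the following property.
\begin{quote}
$(*)$\quad $\bw_i(j)=K_iT^j\bu_i$, where the pair $(K_i,\bu_i)$ belongs to a fixed finite set, $K_i$ is invertible, $\bu_i\ne0$ is not an eigenvector of $T$, and the eigenvalues $\lambda,\lambda'$ of $T$ satisfy $|\lambda|>|\lambda'|>0$.
\end{quote}
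It implies that $\bw_i(j)=\lambda^j\be_i+(\lambda')^j\be_i'$ for a basis $\be_i,\be_i'$. Write $\bw_i^*=\omega_i\be_i+\omega_i'\be_i'$. Only a bounded number of different pairs $(\omega_i,\omega_i')$ occur, and $h=O(\nu)$. So we can partition the tails into $k=O(1+\nu/b)$ blocks of size at most $b$, on each of which the pair is constant.

For each tail $i$ in block $t$, substitute $X_t\be_i+X_t'\be_i'$ into $\Phi$. This gives a polynomial $\Psi$ that is homogeneous in each pair $(X_t,X_t')$, of degree equal to the size of block $t$. If all tails in block $t$ receive the same parameter $j(t)\in\{0,\dots,b\}$, the oracle returns the value of $\Psi$ at $(X_t,X_t')=(\lambda^{j(t)},(\lambda')^{j(t)})$. By homogeneity, $(b+1)^k$ queries give the values of $\Psi(1,X_1',\dots,1,X_k')$ on the grid $\{(\lambda'/\lambda)^j\mid 0\le j\le b\}^k$. This grid has $b+1$ distinct points in each coordinate, so interpolation yields all the coefficients of $\Psi$. Evaluating $\Psi$ at the pairs $(\omega_i,\omega_i')$ gives $\val(R)$.

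The computation takes place in a fixed number field, and its cost is polynomial in $(b+1)^k$ and $b\nu$.
\end{proof}

We can now answer the two questions of~\cite{MRS16} within the family of models for which they were asked.

\begin{theorem}\label{thm:odd}
Consider the \SAT problem for odd-OLF models under simple majority in which every follower has in-degree $3$ and every leader has out-degree at most $2$.
\begin{enumerate}
\item[(a)] The problem is \#P-hard, even on planar graphs.
\item[(b)] Under \#ETH, there is $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $r=1/2$. In Lemma~\ref{lem:reduction}, give type $\tF$ to all branch vertices and type $\tL$ to all leaves. All leaders then have out-degree at most $2$. The only followers whose in-degree is not $3$ lie inside the paths of the tails and have in-degree $2$. Give each of them one new private leader. At $z=2$, this replaces its matrix $M$ by
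\[
M'(y,y')=g_\tF(y,y',0)+2g_\tF(y,y',1),\qquad\text{that is,}\qquad M'=\mat6{10}{10}{12}.
\]
The tail vectors become $D(T')^j\one$, with $T'=M'D=\mat6{20}{10}{24}$. This matrix has eigenvalues $15\pm\sqrt{281}$, and $T'\one=(26,34)^\top$. So $(*)$ holds for $T'$, and Lemma~\ref{lem:reduction} remains valid for the modified graphs. We answer its queries with Lemma~\ref{lem:pad}, which adds only independent actors. All the resulting models belong to the stated family.

For (a), use the planar network of Lemma~\ref{lem:spin} and $b=\nu$. The reduction runs in polynomial time and all its queries are planar.

For (b), use the network with $O(m)$ vertices and a constant $b$. If the problem can be solved in time $O(2^{\varepsilon n})$, then we obtain $\#\varphi$ in time
\[
2^{K(\log(b+1)/b+\varepsilon b)m}\,m^{O(1)},
\]
where $K$ depends on neither $b$ nor $\varepsilon$. If this were possible for every $\varepsilon>0$, choosing first $b$ large and then $\varepsilon$ small would contradict \#ETH, by (F1).
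\end{proof}

The same argument gives a complete classification by degrees, for every fraction value.

\begin{theorem}\label{thm:degree}
Fix integers $d,\Delta\ge1$. Consider the \SAT problem for OLF models with in-degree at most $d$ and out-degree at most $\Delta$.
\begin{enumerate}
\item[(a)] If $\min\{d,\Delta\}=1$ or $d=\Delta=2$, it is polynomial time solvable.
\item[(b)] Otherwise it is \#P-hard, even on planar graphs. Moreover, under \#ETH, there is $\varepsilon>0$ such that the problem without the planarity restriction cannot be solved in time $O(2^{\varepsilon n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), each component is a star, a path or a cycle. The treewidth is at most $2$, and Lemma~\ref{lem:dp} applies.

In case (b), either $d\ge2$ and $\Delta\ge3$, or $d\ge3$ and $\Delta\ge2$. Use the constant typing $\tL$ in the first situation and the constant typing $\tF$ in the second. Every graph $G(S,\kappa,\mathbf j)$ then respects the degree bounds. Combine Lemmas~\ref{lem:pad}, \ref{lem:spin} and~\ref{lem:reduction} with the two choices of network and of $b$ made in the previous proof.
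\end{proof}

Enumerating the initial decision vectors takes time $2^nn^{O(1)}$, so the lower bounds above are tight up to the constant in the exponent. On planar graphs, interpolation is too expensive to give a tight bound. We avoid it by working modulo $7$, where tails of bounded length produce every nonzero vector up to a scalar.

\begin{theorem}\label{thm:planar}
Fix $d,\Delta$ as in Theorem~\ref{thm:degree}(b). For planar OLF models with these degree bounds, \SAT can be solved in time $2^{O(\sqrt n)}$. Under the randomized ETH, there is $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon\sqrt n})$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:dp} and (F3). For the lower bound, use the constant type $\alpha$ chosen in the proof of Theorem~\ref{thm:degree}, set $z=2$ and work over $\mathbb F_7$.

We have $T^2=3T+2I$, $T^4=4T+I$ and $T^8=5I$, so $T$ has order $8$ modulo scalars. Its characteristic polynomial has discriminant $3$, which is not a square. Thus $\mathbb F_7[T]$ is a field with $49$ elements, and its nonzero elements are the nonzero scalar multiples of $I,T,\dots,T^7$. They act transitively on the nonzero vectors of $\mathbb F_7^2$. By the formulas in Step~3 of Lemma~\ref{lem:reduction}, every nonzero vector is a nonzero multiple of $\bw_i(j)$ for some $j\le7$.

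As in Step~1 of that lemma, but without taking cube roots, we can write
\[
g_\alpha(y_1,y_2,y_3)=\sum_{s\in\{0,1\}}\mu_s W(y_1,s)W(y_2,s)W(y_3,s),\qquad \mu_0\mu_1\ne0 .
\]
For leaders, $W=I$. For followers, $W=\mat1134$ if $r\le2/3$ and $W=\mat1123$ otherwise; the second rows list the roots of the two quadratics, and $f_0f_2\ne f_1^2$ still holds. In these three cases the matrix $B=W^\top J_{\alpha\alpha}W$ is
\[
\mat2334,\qquad\mat5445,\qquad\mat2665 .
\]
Each has the form $\mat xyy{x'}$ with nonzero entries and $xx'\ne\pm y^2$. Hence $B\diag(x'^2,-y^2)B$ has exactly one zero entry, in the lower right corner. Scaling its rows and columns gives $A=\mat1110$. With $A'=A\diag(1,-1)A$, we have $AA'=\mat1201$ and $A'A=\mat1021$, which generate $\mathrm{SL}_2(\mathbb F_7)$. So $B$ and the invertible diagonal matrices generate the finite group $\mathrm{GL}_2(\mathbb F_7)$. Every element of this group can therefore be written as $B\Lambda_1B\cdots\Lambda_kB$, with $k\ge1$ bounded and each $\Lambda_t$ invertible and diagonal.

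Take the planar network $R$ of Lemma~\ref{lem:spin}, whose matrices are invertible modulo $7$. At each vertex, multiply the matrix of one incident edge by $\diag(\mu_0,\mu_1)^{-1}$ on the side of that vertex. This cancels the weight $\mu_s$ that the vertex has as a branch vertex. Factor each resulting edge matrix as above, subdivide the edge with $k$ vertices, and attach tails to raise all degrees to $3$. At the $t$-th subdividing vertex we need a tail vector $\bw$ such that $\diag(\mu_0,\mu_1)W^\top\bw$ is the diagonal of $\Lambda_t$. At vertices of $R$ we need $W^\top\bw=\one$. All these vectors are nonzero, so tails with $j\le7$ provide them up to known nonzero scalars. Replacing edges by paths as before gives a planar two layered graph $G$ with $O(m^2)$ vertices, within the degree bounds, such that
\[
Z_G(2)\equiv\chi\cdot\#\varphi\pmod 7
\]
for a known $\chi\not\equiv0$.

Suppose that \SAT can be solved on these models in time $O(2^{\varepsilon\sqrt n})$ for every $\varepsilon>0$. By Lemma~\ref{lem:pad}, we can then compute $\#\varphi\bmod7$ in time $O(2^{\varepsilon m})$ for every $\varepsilon>0$. By (F1), the same holds with the number of variables in place of $m$. This decides formulas with at most one solution, and (F2) completes the proof.
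\end{proof}

\section{Subgraph-closed families of societies}
\label{sec:families}

So far we were free to design the graphs. Now a two layered graph $H$ with $N\ge2$ vertices is given, and we may only remove actors and arcs from it. By Lemmas~\ref{lem:stretch} and~\ref{lem:reduction}, it is enough to find stretchings of our queries inside $H$, for some typing and some large $p$.

\begin{lemma}\label{lem:embed}
There is a constant $\theta_1$ with the following property. Let $S$ be a planar graph of maximum degree $3$ without isolated vertices, let $t\ge|V(S)|$ be an integer, and suppose that $\tw(H)\ge(t\log N)^{\theta_1}$. A zero-error polynomial time algorithm finds a typing $\kappa$ of $S$ and a prime $p$ with $t<p\le N$ for which the following holds.

Let $G$ be any two layered graph with at most $t$ vertices that is a subdivision of $S$ and gives the vertices of $S$ the roles prescribed by $\kappa$. Then we can find in polynomial time a subgraph of $H$ that is a $p$-stretching of $G$ and has at most $N/3$ vertices.
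\end{lemma}

\begin{proof}
Let $\eta=\lceil\log N\rceil$, let $P$ consist of the first $4t\eta+1$ primes greater than $t$, and put $k=2\max P$. The $j$-th prime is at most $j^2$ for $j\ge2$, so $k=O((t\eta)^2)$.

A \emph{diamond} has vertices $a,x,y,b$ and edges $ax,ay,xy,xb,yb$. Replace each edge $uv$ of $S$ by a chain of $k$ disjoint diamonds, connected by the edges $ua_1$, $b_1a_2$, \dots, $b_{k-1}a_k$, $b_kv$. The resulting graph $Q$ is planar, has maximum degree $3$ and has $O(tk)$ vertices. If $\theta_1$ is large enough, (F4) finds in $H$ a subdivision of the disjoint union of three copies of $Q$. We keep the subdivided copy with the fewest vertices, which has at most $N/3$. The roles in $H$ of the images of the vertices of $S$ define $\kappa$.

Consider one subdivided diamond. The lengths of the routes $axyb$ and $ayxb$ add up to those of $axb$ and $ayb$ plus twice the length of the path $xy$. So these four routes do not all have the same length. Fix two of different lengths. As $H$ is bipartite, the longer exceeds the shorter by $2\delta$, for an integer $1\le\delta\le N$. Each edge of $S$ thus has $k$ associated integers $\delta_1,\dots,\delta_k$.

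Call a prime \emph{bad} for an edge if it divides more than $k/2$ of these integers. Each $\delta_i$ has at most $\eta$ prime divisors, so at most $2\eta$ primes are bad for a given edge. Since $S$ has at most $2t$ edges, some $p\in P$ is bad for none of them. We choose such a $p$. In every chain, at least $k/2\ge p$ of the $\delta_i$ are nonzero modulo $p$.

The subset sums of those $\delta_i$ cover $\mathbb Z_p$. Indeed, if $X$ is a nonempty proper subset of $\mathbb Z_p$ and $\delta\not\equiv0$, then $X\cup(X+\delta)$ is larger than $X$. Building these sets one term at a time also finds a subset with any prescribed sum.

Now let $G$ be given, and let $\ell<t$ be the length of its path for an edge $uv$ of $S$. Let $\ell'$ be the length of the route through the chain of $uv$ that takes the shorter option in every diamond. The parities of both $\ell$ and $\ell'$ are determined by $\kappa(u)$ and $\kappa(v)$, so they agree. Choose a set $I$ of diamonds with
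\[
\sum_{i\in I}\delta_i\equiv(\ell-\ell')/2\pmod p,
\]
and take the longer option exactly in those diamonds. The length of the new route is congruent to $\ell$ modulo $2p$, and it is at least $k>\ell$. Routes for different edges are internally disjoint, and their ends have the same roles as in $G$. Their union is a $p$-stretching of $G$.
\end{proof}

\begin{theorem}\label{thm:host}
There are a constant $\theta$ and a zero-error polynomial time oracle algorithm with the following behavior. Its input is a formula $\varphi$ with $m$ clauses and a two layered graph $H$ with $N\ge2$ vertices such that
\[
\tw(H)\ge(m\log N)^{\theta}.
\]
Its output is $\#\varphi$. Every query is an instance of \SAT for an OLF whose graph is a subgraph of $H$.
\end{theorem}

\begin{proof}
Let $R$ be the planar network of Lemma~\ref{lem:spin}, with $\nu=O(m^2)$ vertices, and let $S$ be its skeleton. There is $t=O(m^4)$ that bounds the number of vertices of $G(S,\kappa,\mathbf j)$ for every typing $\kappa$ and every $\mathbf j\in\{0,\dots,\nu\}^h$. For a large enough constant $\theta$, Lemma~\ref{lem:embed} applies to $S$, $t$ and $H$, and gives $\kappa$ and $p$.

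Run the algorithm of Lemma~\ref{lem:reduction} with this typing and $b=\nu$. For each of its queries $G$, find a $p$-stretching $G^+$ of $G$ in $H$ with at most $N/3$ vertices. At least $|V(G^+)|+1$ vertices of $H$ lie outside $G^+$, and after removing their arcs they can serve as independent actors. Hence Lemma~\ref{lem:pad} computes $Z_{G^+}$ by querying only subgraphs of $H$. Since $p>t\ge|V(G)|$, Lemma~\ref{lem:stretch} recovers $Z_G$, and we return $Z_G(2)$. Randomness is used only in (F4).
\end{proof}

Following~\cite{ABS16,AM22}, a family of graphs is \emph{treewidth-constructible} if a member of treewidth at least $k$ can be computed in time polynomial in $k$.

\begin{corollary}
Let $\cG$ be a subgraph-closed and treewidth-constructible family of two layered graphs. The \SAT problem for OLF models on $\cG$ is \#P-hard under zero-error polynomial time Turing reductions.
\end{corollary}

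\begin{proof}
The member constructed for $k$ has $N=k^{O(1)}$ vertices. For $k=m^{2\theta}$, rounded up, and all large $m$, we have $k\ge(m\log N)^\theta$. Apply Theorem~\ref{thm:host}.
\end{proof}

Unbounded treewidth alone does not imply hardness. By Lemma~\ref{lem:dp}, families with bounded in-degree and treewidth $O(\log n)$ admit polynomial time algorithms. To treat all subgraph-closed families, with no constructibility condition, we use a non-uniform hypothesis.
\begin{quote}
(H)\quad There is $\gamma>0$ such that, for all sufficiently large $m$, every Boolean circuit that computes $\#\varphi$ for all formulas with $m$ clauses has at least $2^{m^\gamma}$ gates.
\end{quote}

\begin{theorem}\label{thm:quasi}
Assume \textnormal{(H)}, and let $\cG$ be a subgraph-closed family of two layered graphs. The \SAT problem for OLF models on $\cG$ can be solved in time $2^{(\log n)^{O(1)}}$ if and only if the $n$-vertex members of $\cG$ have treewidth at most $(\log n)^{O(1)}$.
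\end{theorem}

\begin{proof}
If the treewidth is polylogarithmic, apply Lemma~\ref{lem:dp} with $d\le n$. This direction does not use (H).

Conversely, suppose that there is an algorithm with running time $O(2^{(\log n)^a})$, where $a\ge1$, and that the treewidth is not polylogarithmic. Choose an integer $k>a/\gamma$. There are members $H\in\cG$ with arbitrarily many vertices $N$ and $\tw(H)\ge(\log N)^{(k+1)\theta}$. For such a graph, Theorem~\ref{thm:host} applies to all formulas with $m=\lfloor(\log N)^k\rfloor$ clauses, and the assumed algorithm answers all the queries.

There are $2^{O(m\log m)}$ such formulas on variables numbered up to $3m$. After $O(m\log m)$ independent repetitions, a union bound shows that some fixed choice of the random bits succeeds on all of them. Fixing those bits and $H$, we obtain a circuit for $\#\varphi$ of size $2^{O((\log N)^a)}=2^{O(m^{a/k})}$. As $a/k<\gamma$ and $m$ is arbitrarily large, this contradicts (H).
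\end{proof}

\section{Conclusions and open problems}

The hardness of satisfaction established in~\cite{MRS16} needs neither an adjustable quota nor leaders with many followers. It holds under simple majority, for every fraction value, on planar societies of maximum degree three. Under the exponential time hypotheses stated above, enumeration is optimal on general graphs of degree three, and dynamic programming is optimal on planar ones, up to constants in the exponents. Under (H), treewidth alone decides which subgraph-closed families admit quasi-polynomial time algorithms.

Three questions remain. First, we do not know an exact criterion for polynomial time. For subgraph-closed families of bounded in-degree, treewidth $O(\log n)$ is sufficient, whereas our results show only that polylogarithmic treewidth is necessary under (H). Second, Theorem~\ref{thm:host} removes arcs as well as actors. Families closed only under the removal of actors behave differently, since complete bipartite graphs have large treewidth and are covered by the polynomial time algorithms of~\cite{MRS16}. A classification of those families would need another parameter. Third, our lower bounds do not determine the base of the exponential, and it would be interesting to know whether \SAT can be solved for all OLF models in time $O((2-\varepsilon)^n)$ for some $\varepsilon>0$.

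\end{document}
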